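# Estimation of a diffusion coefficient below the pre-averaging scale: Laplace noise is easier than Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary diffusion with unknown drift is observed $N$ times, with step $\delta\asymp N^{-\beta}$ and i.i.d. additive errors of known law. We determine the pointwise minimax rate for an $\alpha$-smooth diffusion coefficient when the error density is ordinary smooth of order $\nu$, with $2\le\nu\le\alpha$. The Laplace law has $\nu=2$. There are three regimes. In two of them, bias-corrected local averaging gives the optimal exponent. In the third, $\beta<2/(\alpha+\nu)$, the minimax quadratic risk is exactly of order $(N\delta^{-3/4})^{-2\alpha/(2\alpha+2\nu+3)}$. This is a deconvolution rate with an effective sample size larger than $N$. It is attained by an explicit estimator which uses local means only to select and weight the raw observations. In this regime the minimax risk is smaller, by a power of $N$, for Laplace errors than for Gaussian errors, although both laws have finite Fisher information.

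**Keywords**: diffusion coefficient; noisy data; deconvolution; minimax rate; hidden Markov model.
**Subject Classification:** primary 62M05, secondary 62G05, 62C20.

## 1 Introduction

Let $(X_t)$ be a stationary solution of

$$dX_t=b(X_t)dt+\sigma(X_t)dW_t,\tag{1}$$

with $b$ and $\sigma$ unknown. The data are

$$Y_k=X_{k\delta}+\varepsilon_k,\qquad k=1,\dots,N,\tag{2}$$

where the errors are i.i.d. and independent of $X$. We take $\delta\asymp N^{-\beta}$ with $0<\beta<1$, so that $\delta\to0$ and $T=N\delta\to\infty$. The function to be estimated is $a=\sigma^2$.

Schmisser (2012) estimates $a$ by least squares from local means of the data. For smoothness $\alpha$, her bound on the empirical quadratic risk is of order

$$(N\delta^{1/2})^{-2\alpha/(2\alpha+1)}+\delta^{1/2}.\tag{3}$$

She compares uniform, Gaussian and Laplace errors. The Laplace law gives the largest risks in her simulations, and her adaptive bound for it has $\delta^{1/3}$ in place of $\delta^{1/2}$. We ask whether Laplace and Gaussian errors really have different optimal rates. They do, and the Laplace law is the more favourable one.

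Most optimality results for model (2) concern a parameter or a function of time (Gloter and Jacod (2001), Reiß (2011), Hoffmann *et al.* (2012)). There, local averaging attains the Gaussian rates under moment conditions. Maillet and Szymanski (2024) estimate the invariant density under Gaussian errors, and remove the averaging bias by Richardson extrapolation. With fixed $\delta$ and no noise, Gobet *et al.* (2004) obtain the quadratic rate $N^{-2\alpha/(2\alpha+3)}$ for $a$. Density deconvolution from independent data has rate $N^{-2\alpha/(2\alpha+2\nu+1)}$ (Fan (1991)). In the dependent models of Kulik (2008), this rate is unchanged or worse. We know of no minimax result for a state-dependent diffusion coefficient under ordinary smooth errors.

A local mean locates $X_t$ to within $\ell\asymp\delta^{1/4}$. Finer information is carried by the individual observations that fall near a singularity of the error density, and averaging destroys it. We combine the two sources. A lagged mean selects the times at which $X$ is within about $\ell$ of the point of interest. At these times only, we apply a deconvolution kernel of bandwidth $h\ll\ell$ to the raw data. The selection multiplies the variance by $\ell$. It also creates a density gradient of order $1/\ell$, whose relaxation reveals $a$. Together these effects replace $N$ by $N\ell^{-3}$. The main work is to prove that no estimator does better.

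Section 2 lists the assumptions. Section 3 contains two estimators (Theorems 1 and 2), the lower bound (Theorem 3) and the minimax rates (Theorem 4). Section 4 compares the three error laws. The proofs are in Section 5 and the Appendix.

## 2 Model and assumptions

### 2.1 The diffusion

For $\gamma>0$, the $C^\gamma$ norm is the usual Hölder norm. For integer $\gamma$, it requires the derivative of order $\gamma-1$ to be Lipschitz. Fix $\alpha\ge2$ and $L\ge4$.

**Assumption 1.** *The functions $b$ and $\sigma$ are $L$-Lipschitz, $1/L\le\sigma\le L$, and $xb(x)\le-|x|/L$ for $|x|\ge L$.*

**Assumption 2.** *$\|\sigma\|_{C^\alpha[-2,2]}\le L$ and $\|b\|_{C^{\alpha-1}[-2,2]}\le L$.*

Let $\Theta_\alpha$ be the set of such pairs. The drift has one derivative fewer than $\sigma$, as in Gobet *et al.* (2004). We study

$$\mathscr R_N=\inf_{\hat a}\ \sup_{(\sigma,b)\in\Theta_\alpha}\mathbb E\big(\hat a-a(0)\big)^2 .$$

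### 2.2 The noise

The following assumption holds throughout.

**Assumption 3.** *The errors are centred, have a known density $f$, and have moments of all orders. Their variance is $\tau^2$.*

The next two assumptions depend on an integer $\nu$. They say that $f$ has smoothness at most $\nu$ and at least $\nu$, respectively.

**Assumption 4** ($\nu\ge1$). *For every smooth $\phi$ supported in $[-1,1]$ there is a function $\phi^\sharp$ such that, for all $x\in\mathbb R$,*

$$\mathbb E\,\phi^\sharp(x+\varepsilon_1)=\phi(x),\qquad \mathbb E\,\phi^\sharp(x+\varepsilon_1)^2\le C\|\phi^{(\nu)}\|_2^2 .$$

By Fourier inversion, this holds if $f$ is bounded and $|\hat f(\omega)|\ge c(1+|\omega|)^{-\nu}$.

**Assumption 5** ($\nu\ge2$). *The function $f_*(y)=\inf_{|x|\le1}f(y-x)$ is positive, and $x\mapsto f(\cdot-x)$ is a $C^{\nu-1/2}$ map from $[-1,1]$ to $\mathcal H=L^2(dy/f_*(y))$.*

The Laplace law satisfies both assumptions with $\nu=2$ (see Section 4).

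## 3 Estimation

### 3.1 Notations

All statements are for large $N$. The constants $c,C>0$ do not depend on $N$, on the bandwidths or on $(\sigma,b)\in\Theta_\alpha$. We fix $\kappa>0$ and an integer $M$, large enough in terms of $\alpha,\beta,\nu,\kappa$. Set

$$p=\lceil\delta^{-1/2}\rceil,\qquad\Delta=p\delta,\qquad\ell=\sqrt\Delta\asymp\delta^{1/4},\qquad V_k=\frac1p\sum_{j=1}^pY_{k-2p+j}.$$

Thus $V_k$ is a local mean lagged by one block, as in Schmisser (2012). The average over $N/3\le k\le2N/3$ is denoted by $\mathbb P_N$.

Let $\chi$ be smooth and even, with $\mathbf 1_{[-1/2,1/2]}\le\chi\le\mathbf 1_{[-1,1]}$, and put $\Gamma_i(y)=y^i\chi(y)$. Let $K$ be smooth and supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,M$. Write $K_h=h^{-1}K(\cdot/h)$ and $\Phi_h(x)=\int_x^\infty K_h$. Estimators of $a(0)$ are projected onto $[L^{-2},L^2]$, and set to $1$ when undefined.

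### 3.2 Estimation below the scale $\ell$

For $i=0,1$, let $G_k^i=\Gamma_i(V_k/\ell)$ and $\mu_i(t,x)dx=\mathbb E[G^i_k;X_{k\delta+t}\in dx]$. The forward equation gives

$$j_i:=\partial_t\int_{-\infty}^x\mu_i=\tfrac12(a\mu_i)'-b\mu_i .$$

Eliminating $b$ and $a'$ between the two equations, we find

$$a=2\,\frac{\mu_0j_1-\mu_1j_0}{\mu_0\mu_1'-\mu_1\mu_0'}.$$

This is a local analogue of the eigenfunction formula used by Gobet *et al.* (2004). It is exact, however poorly $V_k$ approximates $X_{k\delta}$.

Let $q=\lceil ph/\ell\rceil$. Choose $c_0,\dots,c_M$ such that $\sum_jc_jQ(j)=Q'(0)$ for all polynomials $Q$ of degree at most $M$. Define

$$\hat U_i=\mathbb P_N\big[G_k^iK_h^\sharp(Y_k)\big],\qquad \hat D_i=-\ell\,\mathbb P_N\big[G^i_k(K_h')^\sharp(Y_k)\big],$$

$$\hat J_i=\frac{\ell}{q\delta}\sum_{j=0}^Mc_j\,\mathbb P_N\big[G_k^i(\chi\Phi_h)^\sharp(Y_{k+jq})\big],$$

and

$$\hat a_h=2\,\frac{\hat U_0\hat J_1-\hat U_1\hat J_0}{\hat U_0\hat D_1-\hat U_1\hat D_0}.\tag{4}$$

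**Theorem 1.** *Under Assumptions 1–4, for $1/N\le h\le\ell N^{-\kappa}$,*

$$\mathbb E\big(\hat a_h-a(0)\big)^2\le C\Big(h^{2\alpha}+\frac{\ell^3}{Nh^{2\nu+3}}+\frac{\ell^3}{Th^3}\Big).$$

*If $\nu\ge2$, the last term is dominated by the second.*

### 3.3 Estimation above the scale $\ell$

Here we use a local polynomial version of Schmisser's regression. Its bias is removed by Richardson extrapolation, an idea used for the invariant density by Maillet and Szymanski (2024). Choose $\omega_1,\dots,\omega_M$ with $\sum_\lambda\omega_\lambda\lambda^i=\mathbf 1_{i=0}$ for $0\le i<M$. Put

$$\bar Y^\lambda_{k,i}=\frac1p\sum_{j=1}^pY_{k+\lambda((i-1)p+j)},\qquad S_{k,j}=\sum_{\lambda=1}^M\omega_\lambda\prod_{i=1}^j\bar Y_{k,i}^\lambda,$$

$$Q_k=\frac{3p^2}{2p^2+1}\sum_{\lambda=1}^M\omega_\lambda\frac{(\bar Y^\lambda_{k,2}-\bar Y^\lambda_{k,1})^2-2\tau^2/p}{\lambda\Delta}.$$

For integers $0\le i,j<\alpha$, let

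$$\hat\Sigma_{ij}=H^{-1-j}\,\mathbb P_N[\Gamma_i(V_k/H)S_{k,j}],\qquad\hat B_i=H^{-1}\,\mathbb P_N[\Gamma_i(V_k/H)Q_k].$$

Compute $(\hat\Sigma^{-1}\hat B)_0$ on each of $2M+1$ stretches of the sample, whose lengths and mutual distances are of order $N$. Let $\tilde a_H$ be the median of the results.

**Theorem 2.** *Under Assumptions 1–3, for $\ell\log N\le H\le N^{-\kappa}$,*

$$\mathbb E\big(\tilde a_H-a(0)\big)^2\le C\Big(H^{2\alpha}+\frac1{N\ell^2H}\Big).$$

### 3.4 Lower bound

**Theorem 3.** *Under Assumption 5, $\mathscr R_N\ge c\max(h_1,h_2)^{2\alpha}$, where*

$$h_1=(N\ell^2)^{-\frac1{2\alpha+1}},\qquad h_2=\min\Big\{(N\ell^{-3})^{-\frac1{2\alpha+2\nu+3}},\ N^{-\frac1{4\alpha+3}},\ \ell N^{-\kappa}\Big\}.$$

### 3.5 Convergence rate

**Theorem 4.** *Let Assumptions 3–5 hold with the same $\nu\ge2$, and let $\alpha\ge\nu$. Then the minimax risk is as follows.*

| $\beta$ | $\mathscr R_N$ | estimator |
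|---|---|---|
| $0<\beta<\frac2{\alpha+\nu}$ | $\asymp(N\delta^{-3/4})^{-2\alpha/(2\alpha+2\nu+3)}$ | $\hat a_h$ |
| $\frac2{\alpha+\nu}\le\beta\le\frac4{2\alpha+3}$ | $\delta^{\alpha/2}N^{o(1)}$ | $\tilde a_H$ |
| $\frac4{2\alpha+3}<\beta<1$ | $\asymp(N\delta^{1/2})^{-2\alpha/(2\alpha+1)}$ | $\tilde a_H$ |

*Proof.* Let $h_*$ be the first term in the definition of $h_2$. Since $\alpha\ge\nu$, it is smaller than the second term. It is smaller than $\ell$ by a power of $N$ exactly when $\beta<2/(\alpha+\nu)$. Likewise, $h_1$ exceeds $\ell$ by a power of $N$ exactly when $\beta>4/(2\alpha+3)$. For the upper bounds, take $h=h_*$, $H=\ell\log N$ and $H=h_1$ in the three cases. For the lower bounds, apply Theorem 3 with $\kappa$ arbitrarily small. ∎

*Remark 1.* The last line shows that the first term of (3) is the pointwise minimax rate when $\beta$ is large. The term $\delta^{1/2}$, which keeps (3) above $N^{-1/2}$, is not intrinsic on $\Theta_\alpha$. At $\beta=4/(2\alpha+3)$ the risk is $N^{-2\alpha/(2\alpha+3)+o(1)}$.

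*Remark 2.* After translation, the upper bounds hold uniformly over the points of $[-1,1]$, so they also bound the integrated risk. The lower bounds are pointwise. Unlike Schmisser's estimator, ours use the law of the errors and are not adaptive. For $\alpha>2$, we also require more smoothness of $b$.

## 4 Examples

**Laplace errors.** For $f(y)=e^{-|y|}/2$, take $\phi^\sharp=\phi-\phi''$. The difference $f'(y-x)-f'(y-x')$ is bounded for $y$ between $x$ and $x'$, and is $O(|x-x'|f(y))$ elsewhere. Hence Assumptions 4 and 5 hold with $\nu=2$, and Theorem 4 applies for every $\alpha\ge2$. In the same way, a sum of $k$ independent Laplace variables has $\nu=2k$.

**Gaussian errors** satisfy Assumption 5 for every $\nu$.

**Uniform errors** on $[-1,1]$ satisfy Assumption 4 with $\nu=1$ and $\phi^\sharp(y)=2\sum_{j\ge0}\phi'(y-1-2j)$.

These properties remain true when the errors are rescaled.

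**Corollary 1.** *Let $\alpha\ge2$ and $\beta<2/(\alpha+2)$. Whatever the three variances, there is $c>0$ such that*

$$\mathscr R_N^{\rm uniform}\le N^{-c}\,\mathscr R_N^{\rm Laplace},\qquad \mathscr R_N^{\rm Laplace}\le N^{-c}\,\mathscr R_N^{\rm Gaussian}.$$

*Proof.* The Laplace risk is of order $h_*^{2\alpha}$, where $h_*=(N\ell^{-3})^{-1/(2\alpha+7)}$. For Gaussian errors, use Theorem 3 with $\nu=3$ and small $\kappa$. Each term of $h_2$ then exceeds $h_*$ by a power of $N$. For uniform errors, the two variance terms of Theorem 1 at $h=h_*$ are of order $h_*^{2\alpha+2}$ and $h_*^{2\alpha}(h_*/\ell)^4$. It is therefore enough to take $h=h_*N^{-c}$ with $c$ small. ∎

For instance, let $\alpha=2$ and $\beta=2/5$. Bound (3) is then $N^{-1/5}$. The minimax risk is $N^{-2/5+o(1)}$ for Gaussian errors, of order $N^{-26/55}$ for Laplace errors, and $O(N^{-18/35})$ for uniform errors. We do not determine the exact exponent for uniform errors, nor for Gaussian errors when $\beta<4/(4\alpha+3)$.

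## 5 Proofs

### 5.1 Preliminary results

A quantity is called *negligible* if it is $O(N^{-r})$ for every $r$.

The invariant density is $\pi\propto a^{-1}\exp(2\int_0^xb/a)$. Put $s=a\pi$. The process is reversible, with semigroup $P_t$, generator $v\mapsto(sv')'/(2\pi)$ and Dirichlet form $\mathcal E(v)=\frac12\int sv'^2$. Uniformly on $\Theta_\alpha$, we have $\pi(x)\le Ce^{-c|x|}$, and $\pi,s,1/\pi,1/s$ are bounded in $C^\alpha[-2,2]$.

Assumption 1 also bounds $\int_x^\infty\pi\cdot\int_0^x1/\pi$ for $x>0$, and the analogous product for $x<0$. By the Hardy inequality of Muckenhoupt (1972), the spectral gap is therefore bounded below.

Write $\|\cdot\|_\pi$ for the $L^2(\pi)$ norm. On $[-2,2]$ we have $v^2\le C\|v\|_\pi(\|v\|_\pi+\mathcal E(v)^{1/2})$. The spectral theorem then gives

$$\sup_{[-2,2]}|\partial_t^jP_tv|\le C_jt^{-j-1/4}\|v\|_\pi,\qquad 0<t\le1.\tag{5}$$

Let $|t-k\delta|\le C\Delta$ and $\ell\le H\le1/4$. Reversibility and the Burkholder and Rosenthal inequalities give $\mathbb E(|V_k-x|^r\mid X_t=x)\le C_r\ell^r(1+|x|)^r$. Hence, for all $r$,

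$$\mathbb P(|V_k|\le H\mid X_t=x)\le C_r\ell^r(1+1/|x|)^r,\qquad|x|\ge2H.\tag{6}$$

Integrating, we obtain for $r\ge0$

$$\mathbb E\big[|X_t|^r\mathbf 1_{|V_k|\le H}\big]\le C_rH^{r+1},\qquad\mathbb P(|V_k|\le H,\ |X_t|>1/2)\ \text{is negligible}.\tag{7}$$

**Lemma 1.** *Let $(\xi_k)$ be obtained by time shifts of a function of the path and the errors, with $\xi_k$ depending only on times within $C\Delta$ of $k\delta$. Suppose that $\xi_k=0$ when $|V_k|>H$, and that $\mathbb E\xi_k^4\le N^C$. Then, up to a negligible term,*

$$\operatorname{Var}(\mathbb P_N\xi_k)\le CH\,\mathbb E\xi_k^2/T .$$

*Proof.* Lags of at most $C'p$ contribute $C\Delta\,\mathbb E\xi_k^2/T$. At larger lags, the two time windows are separated by some $t\ge\Delta$. The covariance is then $\langle F_1,P_tF_2-\pi(F_2)\rangle_\pi$, where $F_1,F_2$ are the conditional expectations of $\xi_k$ given $X$ at the right and left ends of its window.

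By (7), the restrictions of $F_1,F_2$ to $\{|x|>1\}$ are negligible in $L^2(\pi)$, and $\|F_i\|^2_{L^1(\pi)}\le CH\,\mathbb E\xi_k^2$. The dual form of (5) is $\|P_t(F\mathbf 1_{[-1,1]})\|_\pi\le Ct^{-1/4}\|F\|_{L^1(\pi)}$. With the spectral gap, it bounds the covariance by $Ct^{-1/2}e^{-ct}H\,\mathbb E\xi_k^2$ plus a negligible term. Summing over the lags gives the result. ∎

### 5.2 Proof of Theorem 1

Let $v_i(t,x)=\mathbb E(G^i_k\mid X_{k\delta+t}=x)$. With $\pi,s,v_i,v_i'$ evaluated at $t=x=0$, set

$$U_i=\pi v_i,\qquad D_i=\ell\pi v_i'+\ell v_i\int K_h(x)\pi'(x)dx,\qquad J_i=\tfrac12\ell sv_i',\qquad \mathcal W=\ell(v_0v_1'-v_1v_0').$$

Then

$$U_0D_1-U_1D_0=\pi(0)^2\mathcal W,\qquad2(U_0J_1-U_1J_0)=a(0)\pi(0)^2\mathcal W.\tag{8}$$

We drop the index $i$ when possible.

**Regularity.** By the Markov property and reversibility, $v(t,\cdot)=P_{t+\Delta}v(-\Delta,\cdot)$. By (7), $\|v(-\Delta,\cdot)\|_\pi^2\le C\ell$. So (5) shows that $w_j=\Delta^j\partial_t^jv$ is bounded on $[0,\Delta]\times[-2,2]$ for each $j$. Put $z_j=\ell sw_j'$. Then

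$$\ell w_j'=z_j/s,\qquad\ell z_j'=2\pi w_{j+1}.\tag{9}$$

By the first equation and the mean value theorem, every interval of length $\ell$ contains a point where $|z_j|\le C$. By the second equation, $z_j$ is bounded on $[-2,2]$. In particular, $U,D,J$ are bounded.

**The denominator.** Condition on $X_{k\delta}=\ell x$, with $|x|\le1$. The reversed path has the law of a solution of (1). Therefore

$$V_k/\ell=x+\sigma(0)\xi+\bar\varepsilon/\ell+O_{L^2}(\ell),$$

where $\xi$ is centred Gaussian with variance tending to $4/3$, and $\bar\varepsilon$ is an independent mean of $p$ errors.

Let $\mathsf n$ be the centred Gaussian density of variance $\frac43a(0)+\tau^2$. By the central limit theorem, $v_i(0,\ell x)-(\Gamma_i*\mathsf n)(x)\to0$, uniformly in $|x|\le1$ and on $\Theta_\alpha$. By (9), the second derivatives in $x$ are bounded, so the first derivatives converge too. Now $(\Gamma_1*\mathsf n)(0)=0$, while $(\Gamma_0*\mathsf n)(0)$ and $(\Gamma_1*\mathsf n)'(0)$ are bounded below. Thus $\mathcal W\ge c$.

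**Bias.** Call a bounded function on $[-h,h]$ *regular* if it is within $O(h^\alpha)$ of a polynomial whose degree is bounded in terms of $\alpha$ and $\kappa$. The functions $\pi$, $1/s$ and $x/\ell$ are regular. Regularity is preserved by sums, products and the map $\mathsf A\phi(x)=x^{-1}\int_0^x\phi$. At $t=0$, equations (9) read

$$w_j=w_j(0)+\frac x\ell\,\mathsf A(z_j/s),\qquad z_j=z_j(0)+\frac x\ell\,\mathsf A(2\pi w_{j+1}).$$

After $m=\lceil\alpha/\kappa\rceil$ substitutions, the remainder is $O((h/\ell)^m)=O(h^\alpha)$. Hence $v=w_0$ and $z_0$ are regular. The moment conditions on $K$ give

$$\mathbb E\hat U=\int K_h\pi v=U+O(h^\alpha).$$

Next, $\pi\cdot(v-v(0))=(x/\ell)\phi$, where $\phi=\pi\mathsf A(z_0/s)$ is regular and $\phi(0)=\ell\pi(0)v'(0)$. The kernel $-xK'(x)$ satisfies the same moment conditions as $K$. So

$$\mathbb E\hat D=-\int xK_h'\,\phi+\ell v(0)\int K_h\pi'=D+O(h^\alpha).$$

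Finally, let $I(t)=\int\Phi_h\pi v(t,\cdot)$. Integration by parts gives $\ell I^{(j+1)}(t)=\frac12\Delta^{-j}\int K_hz_j(t,\cdot)$. By (7), the cut-off $\chi$ in $\hat J$ has a negligible effect on its mean. Taylor's formula yields

$$\mathbb E\hat J=\tfrac12\int K_hz_0+O\big((q/p)^M\big)=J+O(h^\alpha),$$

because $q/p\le N^{-\kappa}+1/p$ and $M$ is large.

**Variance.** Each statistic is a combination of terms $\mathbb P_N[G_k\phi^\sharp(Y_{k+j})]$ with $j\ge0$. Split such a term into

$$\mathbb P_N\big[G_k\big(\phi^\sharp(Y_{k+j})-\phi(X_{(k+j)\delta})\big)\big]+\mathbb P_N\big[G_k\phi(X_{(k+j)\delta})\big].$$

Given $X$, the summands of the first part are martingale differences. By Assumption 4 and (7), its variance is at most $C\ell\|\phi^{(\nu)}\|_2^2/N$. The relevant functions are $K_h$, $\ell K_h'$ and $\ell\chi\Phi_h/(q\delta)$. Since $\ell/(q\delta)\le1/h$, all three satisfy $\|\phi^{(\nu)}\|_2^2\le C\ell^2h^{-2\nu-3}$.

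The summands of the second part have second moments at most $C/h$, $C\ell^2/h^3$ and $C\ell/h^2$, respectively. By Lemma 1 with $H=\ell$, its variance is at most $C\ell^3/(Th^3)$.

**Conclusion.** By (8) and $\mathcal W\ge c$, the ratio in (4) equals $a(0)$ at $(U_i,D_i,J_i)_{i=0,1}$. It is Lipschitz on a ball of fixed radius around this point. As $\hat a_h$ is bounded, we always have

$$|\hat a_h-a(0)|\le C\sum_{i=0,1}\big(|\hat U_i-U_i|+|\hat D_i-D_i|+|\hat J_i-J_i|\big).$$

The risk bound follows. The ratio of its third term to its second is $h^{2\nu}/\delta$, which is bounded if $\nu\ge2$. ∎

### 5.3 Proof of Theorem 2

The following lemma is proved in the Appendix.

**Lemma 2.** *For $|x|\le1$ and $j<\alpha$,*

$$\mathbb E(Q_k\mid X_{k\delta}=x)=a(x)+O(\ell^\alpha),\qquad\mathbb E(S_{k,j}\mid X_{k\delta}=x)=x^j+O(\ell^\alpha).$$

Given $X_{k\delta}=Hy\in[-1,1]$, the variables $V_k/H$ and $\bar Y^\lambda_{k,i}/H$ equal $y+O(\ell/H)$ in every $L^r$. Using (6) for domination, we get

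$$\mathbb E\hat\Sigma_{ij}=\pi(0)\int y^{i+j}\chi(y)dy+o(1).$$

The limiting matrix is positive definite, and Lemma 1 gives $\operatorname{Var}\hat\Sigma_{ij}\le C/T$. Thus $\|\hat\Sigma^{-1}\|\le C$ outside an event of probability at most $C/T$. Call a stretch *bad* if this event occurs.

Put $\mathbf a_j=a^{(j)}(0)H^j/j!$ and $R_k=Q_k-\sum_{j<\alpha}\mathbf a_jH^{-j}S_{k,j}$. Then

$$(\hat B-\hat\Sigma\mathbf a)_i=H^{-1}\mathbb P_N[\Gamma_i(V_k/H)R_k].$$

The moments of $R_k$ given $X_{k\delta}=x$ are bounded by polynomials in $|x|$. By Lemma 2, its conditional mean satisfies $e(x)=O(|x|^\alpha+\ell^\alpha)$ on $[-1,1]$.

The variables $\Gamma_i(V_k/H)(R_k-e(X_{k\delta}))$ are centred given the past at time $k\delta$. They are therefore uncorrelated beyond lag $Cp$, and contribute $Cp/(NH)$ to the second moment. By (7) and Lemma 1, the remaining part has mean $O(H^\alpha)$ and variance $O(H^{2\alpha}/T)$. Since $p\asymp\ell^{-2}$, each stretch satisfies the stated bound on the event that it is not bad.

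By the spectral gap, the probability that more than $M$ stretches are bad is at most $CT^{-M-1}+Ce^{-cT}=O(H^{2\alpha})$. Otherwise the median lies between two estimates from stretches that are not bad. ∎

### 5.4 Proof of Theorem 3

The reference model is $\sigma_0=1$, $b_0(x)=-\operatorname{sign}(x)(|x|-2)_+$, with invariant density $\pi_0$. Let $h=h_1$ or $h=h_2$, and put $\eta=c_*h^\alpha$ with $c_*$ a small constant. By Le Cam's two-point inequality, it suffices to find $(\sigma_1,b_1)\in\Theta_\alpha$ such that $|\sigma_1^2(0)-1|\ge\eta/2$ and the two laws of the data are within $1/2$ in total variation.

#### 5.4.1 The case $h=h_1$

We use a coupling with a feedback drift, in the manner of Butkovsky *et al.* (2020). Take $b_1=b_0$ and $\sigma_1=1+g$, where $g=\eta\chi(\cdot/h)$. Let $X$ follow the reference model, let $\lambda=\delta^{-1/2}$, and solve

$$dZ_t=b_0(Z_t)dt+\sigma_1(Z_t)dW_t+\lambda(X_t-Z_t)dt,\qquad Z_0=X_0 .$$

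The function $b_0$ is nonincreasing, and $g(Z)^2\le2g(X)^2+2(X-Z)^2$. Itô's formula gives

$$\frac d{dt}\mathbb E(X_t-Z_t)^2\le-\lambda\,\mathbb E(X_t-Z_t)^2+C\|g\|_2^2 .$$

Hence $\mathbb E(X_t-Z_t)^2\le C\|g\|_2^2/\lambda$.

By Assumption 5, the squared Hellinger distance between $f$ and $f(\cdot-x)$ is at most $Cx^2$. So the laws of the noisy samples of $X$ and $Z$ are within $C(N/\lambda)^{1/2}\|g\|_2$ in total variation. By Girsanov's theorem and Pinsker's inequality, the law of $Z$ on $[0,T]$ is within $C(T\lambda)^{1/2}\|g\|_2$ of that of the $(\sigma_1,b_0)$-diffusion started from $\pi_0$. Changing the initial law to the stationary one costs $O(\|g\|_1)$. Since $N/\lambda=T\lambda\asymp N\ell^2$, the total is at most $Cc_*+o(1)$.

#### 5.4.2 The case $h=h_2$

Let $\varphi$ be the $M$-th derivative of a smooth function supported in $[-1,1]$, with $\varphi(0)=1$. Take

$$a_1=\sigma_1^2=\frac1{1+\eta\varphi(\cdot/h)},\qquad b_1=b_0+\frac{a_1'}2 .$$

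For small $c_*$ this pair belongs to $\Theta_\alpha$. Its invariant density is again $\pi_0$.

In this subsection we take $p=\lfloor\varsigma\delta^{-1/2}\rfloor$ and $\Delta=\ell^2=p\delta$, where $\varsigma$ is a small constant chosen in Step 5. This changes $\ell$ only by a bounded factor, and gives $p\ell^2\le\varsigma^2$. Put

$$u=h/\ell=O(N^{-\kappa}),\qquad\gamma=\nu-\tfrac12,\qquad\varrho=\ell^{\nu-3/2}.$$

**Step 1: reduction to one cell.** For $i=0,\dots,3$, let $\mathbb P^{(i)}$ be the model that uses $(\sigma_1,b_1)$ on $[j\Delta,(j+1)\Delta)$ when $(j\bmod3)<i$, and $(\sigma_0,b_0)$ otherwise. In each of these models, $X_t$ has density $\pi_0$ at all times. By the triangle inequality, it suffices to compare $\mathbb P^{(i)}$ and $\mathbb P^{(i+1)}$.

Group the intervals into cells of three, so that the two models differ only on the middle interval of each cell. Add observations to complete the first and last cells, and reveal $X$ at the ends of every cell. This can only increase the total variation distance.

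We use the following result (Jacod and Shiryaev (2003), Theorem V.4.21). For two laws of a finite sequence with the same initial distribution, the squared total variation distance is at most a universal constant times the expected sum, under either law, of the squared Hellinger distances between the successive conditional laws. It gives

$$\mathrm{TV}^2\le C\,\frac T\Delta\int\mathsf h^2(x)\pi_0(x)dx.\tag{10}$$

Here $\mathsf h(x)$ is the Hellinger distance between the two laws of the observations and final position in a cell started at $x$.

**Step 2: rescaling.** If $|x|>1$, the path reaches $[-h,h]$ during the cell with uniformly negligible probability. Then $\mathsf h(x)$ is negligible.

Let $|x|\le1$. Subtract $x$ from the observations, and set $Z_t=(X_{t\Delta}-x)/\ell$ for $0\le t\le3$. The observation times become $\mathcal T=\{1/p,2/p,\dots,3\}$. The event $\sup|\ell Z_t|>1/2$ has negligible probability. At negligible cost, we may therefore delete $b_0$ and give the observation at time $t$ the conditional density $f_{\ell Z_t}$, where

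$$f_w=f+\chi(w)\big(f(\cdot-w)-f\big)\ge f_* .$$

On each unit interval, $Z$ is now either a Brownian motion or has generator $\frac12\partial\nabla$, where

$$\nabla=(1+g)^{-1}\partial,\qquad g(z)=\eta\varphi\big((z-z_0)/u\big),\qquad z_0=-x/\ell .$$

Write $\mathbb E_0$ and $\mathbb E_1$ for the models whose middle interval is Brownian and perturbed, respectively.

By Assumption 5, the map $F(z)=f_{\ell z}/\ell\in\mathcal H$ is $C$-Lipschitz. Its derivative of order $\nu-1$ is $\frac12$-Hölder with constant $C\varrho$. With $F_0=K*F$, Taylor's formula gives

$$F=F_0+F_1,\qquad\sup_z\|F_0^{(k)}(z)\|\le C_k\quad(k\ge1),\qquad\|F_1\|_{C^\gamma(\mathbb R)}\le C\varrho.\tag{11}$$

Below, $\theta>0$ is a small fixed number, which may be multiplied by an absolute constant from one line to the next. Up to the choice of $\varsigma$ in Step 5, constants may depend on $\theta$ but not on $\varsigma$ or $c_*$.

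Let $\mathsf n_t$ be the $\mathcal N(0,t)$ density and $\bar{\mathsf n}_t=\mathsf n_{(1+\theta)t}$. Let $\mathsf p_t$ be the symmetric transition density of $\frac12\partial\nabla$. The next lemma is proved in the Appendix.

**Lemma 3.** *If $\|g\|_\infty$ is small enough in terms of $\theta$, then for $i\in\{0,1\}$ and $r\in\{2,\infty\}$,*

$$|\nabla_z^i\mathsf p_t(z,z')-\partial^i\mathsf n_t(z-z')|\le C\|g\|_r\,t^{-(i+1/r)/2}\,\bar{\mathsf n}_t(z-z').$$

*In particular, $|\nabla_z^i\mathsf p_t(z,z')|\le Ct^{-i/2}\bar{\mathsf n}_t(z-z')$.*

**Step 3: an orthogonal expansion.** Write $\mathbb E[\,\cdot\,;Z_t=z]$ for the density in $z$ of $\mathbb E[\,\cdot\,;Z_t\in dz]$. The joint density of $Z_3$ and the observations $\mathbf Y$ is

$$\Lambda_i(y,\mathbf Y)=\mathbb E_i\Big[\prod_{t\in\mathcal T}f_{\ell Z_t}(Y_t);Z_3=y\Big].$$

Let $Z'$ be an independent copy of $Z$ under model $0$, and let $\mathsf q$ be the density of $Z_3'$. By Jensen's inequality,

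$$\frac1{\Lambda_0(y,\mathbf Y)}\le\frac1{\mathsf q(y)^2}\,\mathbb E_0\Big[\prod_{t\in\mathcal T}\frac1{f_{\ell Z'_t}(Y_t)};Z'_3=y\Big].$$

Fix $Z'$ and write $f_{\ell z}=f_{\ell Z_t'}+\ell\zeta_t(z)$, where $\zeta_t(z)=F(z)-F(Z'_t)$. Expand the products in $\Lambda_1-\Lambda_0$ over subsets $A\subset\mathcal T$. Each $\zeta_t(z)$ has integral zero, so the terms are orthogonal for the weight $1/\prod_tf_{\ell Z'_t}$. Since $f_w\ge f_*$, we obtain

$$\int\frac{(\Lambda_1-\Lambda_0)^2}{\Lambda_0}\,d\mathbf Y\le\frac1{\mathsf q(y)^2}\sum_{A\subset\mathcal T}\ell^{2|A|}\,\mathbb E_0\big[\|c_A\|^2;Z'_3=y\big],\tag{12}$$

where, with $Z'$ held fixed,

$$c_A=(\mathbb E_1-\mathbb E_0)\Big[\bigotimes_{t\in A}\zeta_t(Z_t);Z_3=y\Big]\in\mathcal H^{\otimes|A|}.$$

If $3\in A$, then $c_A=0$.

**Step 4: the coefficients.** Let $m=|A|$ and $Z_*=\max_{t\in A}|Z'_t|$, with $Z_*=0$ if $m=0$. Let $t_0<t_1<\cdots$ be the points of $A\cup\{0,1,2,3\}$, and put $\Xi_A=\sum_i(t_i-t_{i-1})^{-1/4}$.

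**Lemma 4.** *With $\mathsf E=C^{m+1}\sqrt{m!}\,\exp\big(\theta Z_*^2-(\frac16-\theta)y^2-cz_0^2\big)$,*

$$\|c_A\|\le\mathsf E\,\eta\,\big(\varrho u^{\nu+3/2}+u^M+\eta u^{3/2}\,\Xi_A\big).$$

*Proof.* We use three elementary bounds. The first two are

$$\|\zeta_t(z)\|\le C(|z|+Z_*)\quad(t\in A),\qquad |w|^m\le C^m\sqrt{m!}\,e^{\theta w^2}.\tag{13}$$

For $t\in[1,2]$, the quantity $z^2/(2t)+(y-z)^2/(2(3-t))$ is at least $\max(y^2/6,z^2/4)$. A convex combination of these two lower bounds shows that, for $|z-z_0|\le1$,

$$C^{m+1}\sqrt{m!}\,e^{\theta(Z_*^2+y^2+z^2)}\,\mathsf n_t(z)\,\mathsf n_{3-t}(y-z)\le\mathsf E.\tag{14}$$

Duhamel's formula reads

$$\mathsf p_t(w,w')-\mathsf n_t(w-w')=\frac12\int_0^t\!\!\int g(z)\,\nabla_z\mathsf p_{t'}(w,z)\,\partial_z\mathsf n_{t-t'}(z-w')\,dz\,dt' .$$

Apply it on each $[t_{i-1},t_i]\subset[1,2]$ and telescope. This gives

$$c_A=\frac12\int_1^2\!\!\int g(z)\,\nabla\psi_t^-(z)\otimes\partial\psi_t^+(z)\,dz\,dt,\tag{15}$$

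where

$$\psi_t^-(z)=\mathbb E_1\Big[\bigotimes_{t'\in A,\,t'<t}\zeta_{t'}(Z_{t'});Z_t=z\Big],\qquad\psi_t^+(z)=\mathbb E_0\Big[\bigotimes_{t'\in A,\,t'>t}\zeta_{t'}(Z_{t'});Z_3=y\,\Big|\,Z_t=z\Big].$$

Let $t_-<t<t_+$ be the neighbours of $t$ among the $t_i$. Note that $t_-\ge1$ and $t_+\le2$.

*(a) The nonlinear part.* In (15), replace each kernel $\mathsf p$ by $\mathsf n$, and $\nabla\mathsf p$ by $\partial\mathsf n$, one at a time. Let $\bar B$ be the Brownian motion with kernel $\bar{\mathsf n}$. By Lemma 3 and (13), the total error is at most

$$C^{m+1}\|g\|_2\int_1^2\frac{(t-t_-)^{-1/4}+\Xi_A}{\sqrt{(t-t_-)(t_+-t)}}\ \mathbb E\Big[|g(\bar B_t)|\big(\sup_{[0,3]}|\bar B|+Z_*\big)^m;\bar B_3=y\Big]dt .$$

Given $\bar B_t=z$ and $\bar B_3=y$, the supremum is at most $|z|+|y|$ plus a variable with a uniform Gaussian tail. By (13) and (14), the expectation is at most $\|g\|_1\mathsf E$. The remaining time integral is at most $C(m+1)\Xi_A$. Since $\|g\|_1\|g\|_2\le C\eta^2u^{3/2}$, we obtain the last term of the lemma.

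*(b) The linear part.* All kernels in (15) are now Gaussian. Thus $\psi_t^-=\mathsf n_{t-t_-}*\psi$, where

$$\psi(w)=\mathsf n_{t_-}(w)\,\mathbb E\bigotimes_{t'\in A,\,t'\le t_-}\zeta_{t'}\big(B^0_{t'}+wt'/t_-\big)$$

and $B^0$ is a Brownian bridge on $[0,t_-]$. Let $j$ be the number of factors. Expand the product using (11). Let $\psi_0$ be the term that contains no factor $F_1$, and let $\psi_1=\psi-\psi_0$.

Hölder norms are submultiplicative up to a constant, and $t_-\ge1$. So (11) and (13) give

$$\|\psi_0\|_{C^{M+2}[w-1,w+1]}+\varrho^{-1}\|\psi_1\|_{C^\gamma[w-1,w+1]}\le e(w):=C^{j+1}\sqrt{j!}\,e^{\theta(Z_*^2+w^2)}\mathsf n_{t_-}(w).$$

Put $\psi^-_{t,i}=\mathsf n_{t-t_-}*\psi_i$. Derivatives of $\psi^-_{t,0}$, and derivatives of $\psi^-_{t,1}$ of order less than $\nu$, can be placed on $\psi_0$ and $\psi_1$. For $k\ge\nu$,

$$\partial^k\psi_{t,1}^-(z)=\int\partial^{k-\nu+1}\mathsf n_{t-t_-}(z-w)\big[\psi_1^{(\nu-1)}(w)-\psi_1^{(\nu-1)}(z)\big]dw,$$

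and the bracket has norm at most $\varrho|w-z|^{1/2}(e(w)+e(z))$. Let $d_t=\min(t-t_-,t_+-t)$. For $k\le M+1$, we conclude that

$$\|\partial^k\psi^-_{t,0}(z)\|\le e^-(z),\qquad\|\partial^k\psi^-_{t,1}(z)\|\le\varrho\,d_t^{-(k-\gamma)_+/2}e^-(z),$$

where $e^-(z)=C^{j+1}\sqrt{j!}\,e^{\theta(Z_*^2+z^2)}\mathsf n_t(z)$.

The same argument applies to $\psi_t^+$, using a bridge on $[t_+,3]$. The envelope is then

$$e^+(z)=C^{m-j+1}\sqrt{(m-j)!}\;e^{\theta(Z_*^2+y^2+z^2)}\mathsf n_{3-t}(y-z).$$

By (14), $e^-e^+\le\mathsf E$ on the support of $g$. Since $\gamma\ge1$, Leibniz's rule gives a decomposition $\partial\psi_t^-\otimes\partial\psi_t^+=\Psi_0+\Psi_1$ such that, on this support and for $k\le M$,

$$\|\partial^k\Psi_0\|\le C\mathsf E,\qquad\|\partial^k\Psi_1\|\le C\mathsf E\,\varrho\,d_t^{-(k+1-\gamma)_+/2}.$$

By the choice of $\varphi$, integrating by parts $k\le M$ times gives

$$\Big\|\int g\Psi\Big\|\le C\eta u^{k+1}\sup_{\operatorname{supp}g}\|\partial^k\Psi\| .$$

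For $\Psi_0$, take $k=M$. For $\Psi_1$, take $k=\nu-1$ if $d_t\le u^2$ and $k=\nu+1$ otherwise. Each of the at most $m+1$ subintervals of $[1,2]$ then contributes, through $\Psi_1$, at most

$$C\mathsf E\eta\varrho\Big(u^\nu\int_0^{u^2}t^{-1/4}dt+u^{\nu+2}\int_{u^2}^\infty t^{-5/4}dt\Big)\le C\mathsf E\eta\varrho\,u^{\nu+3/2}.$$

This proves the lemma. ∎

**Step 5: summation.** By Lemma 3, the event $Z_3^2>24\log N$ has probability $O(N^{-2})$ in both models. The same lemma gives $|\mathsf q-\mathsf n_3|\le C\eta\bar{\mathsf n}_3$. As $\eta=O(N^{-\beta/4})$, for small $\theta$ we have $\mathsf q(y)\ge\mathsf n_3(y)/2$ whenever $y^2\le24\log N$. Bounding each transition density by $C\bar{\mathsf n}$, we also get

$$\mathbb E_0\big[e^{2\theta Z_*^2};Z'_3=y\big]\le C^{m+1}e^{-(1/6-\theta)y^2}.$$

Insert these bounds and Lemma 4 into (12). The dependence on $y$ is then $e^{-(1/6-\theta)y^2}$, which is integrable.

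For any $t\in\mathcal T\cup\{0\}$, the average of $|t-t'|^{-1/2}$ over $t'\in\mathcal T\setminus\{t\}$ is bounded. With the Cauchy–Schwarz inequality, this gives

$$\sum_{|A|=m}\Xi_A^2\le C(m+3)^3\,\frac{(3p)^m}{m!}.$$

Also $\Xi_A\ge1$. The factor $m!$ cancels the one in $\mathsf E^2$, so the sum over $m$ is dominated by $\sum_m(Cp\ell^2)^m\le\sum_m(C\varsigma^2)^m$. We choose $\varsigma$ so that this series converges. Then

$$\mathsf h^2(x)\le C\eta^2\big(\varrho^2u^{2\nu+3}+u^{2M}+\eta^2u^3\big)e^{-cx^2/\ell^2}+CN^{-2}.$$

In (10), we have $T/\Delta\asymp N\ell^2$, and the integral of $e^{-cx^2/\ell^2}\pi_0(x)$ is $O(\ell)$. Therefore

$$\mathrm{TV}^2\le Cc_*^2\,N\big(\ell^{-3}h^{2\alpha+2\nu+3}+u^{2M}+h^{4\alpha+3}\big)+C/N .$$

For $h=h_2$ and $2M\kappa>1$, this is at most $Cc_*^2+o(1)$. Taking $c_*$ small proves Theorem 3. ∎

## A Proofs of Lemmas 2 and 3

### A.1 Proof of Lemma 2

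For each $\lambda$, the means $\bar Y^\lambda_{k,i}$ involve disjoint sets of errors. The errors therefore integrate out exactly, leaving products and squared differences of means of $X$.

Let $\tilde\sigma$ and $\tilde b$ be the Taylor polynomials of $\sigma$ and $b$ at $x$, multiplied by $\chi(\cdot-x)$. They are smooth, and for all $y\in\mathbb R$,

$$|\sigma-\tilde\sigma|(y)\le C|y-x|^\alpha,\qquad|b-\tilde b|(y)\le C|y-x|^{\alpha-1}.$$

Let $\tilde X$ be the corresponding diffusion. Start $X$ and $\tilde X$ at $x$ and drive them by the same Brownian motion. The Burkholder and Gronwall inequalities give $\|X_t-\tilde X_t\|_{L^r}\le C\ell^{\alpha+1}$ for $t\le C\Delta$. Replacing $X$ by $\tilde X$ thus changes both expectations by $O(\ell^\alpha)$.

For $0\le t_1\le\dots\le t_j\le C$, repeated use of Dynkin's formula expands $\mathbb E\prod_i\tilde X_{\lambda\Delta t_i}$ in powers of $\lambda\Delta$. The expansion holds to any order, with a uniform remainder, and its coefficients do not depend on $\lambda$. For the product of $j$ means, the constant term is $x^j$. For the squared difference, the constant term vanishes and the linear term is the Brownian variance $a(x)\lambda\Delta(2p^2+1)/(3p^2)$. The weights $\omega_\lambda$ remove the following terms, up to a remainder $O(\Delta^M)$. ∎

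### A.2 Proof of Lemma 3

Let $S(z)=\int_0^z(1+g)$ and $1+w=(1+g)^{-1}\circ S^{-1}$, so that $\|w\|_r\le C\|g\|_r$. In the coordinate $y=S(z)$, the operator $\nabla$ is $\partial_y$. Moreover $\mathsf p_t(z,z')=\mathsf k_t(Sz,Sz')$, where the Laplace transform of $\mathsf k_t$ is the kernel $G$ of $(\lambda(1+w)-\frac12\partial^2)^{-1}$.

Write $\lambda=\omega^2/2$ and $\rho=\operatorname{Re}\omega$, and restrict to the sector $|\operatorname{Im}\omega|\le\rho/\theta$. The free kernel is $G_0(y,y')=\omega^{-1}e^{-\omega d}$, where $d=|y-y'|$. By Hölder's inequality,

$$\int e^{-\rho|y-v|}\,|w(v)|\,e^{-(1-\theta)\rho|v-y'|}\,dv\le C\|g\|_r\,\rho^{1/r-1}e^{-(1-\theta)\rho d}.$$

With $r=\infty$, this shows that the Neumann series for $G=G_0-\lambda G_0wG$ converges, and that $|G|\le2|\omega|^{-1}e^{-(1-\theta)\rho d}$. Using the same inequality once more,

$$|\partial_y^i(G-G_0)|\le C\|g\|_r\,|\omega|^{i-1+1/r}e^{-(1-\theta)\rho d}.$$

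Invert the Laplace transform along $\omega=\rho_0+\theta|\xi|+\mathrm i\xi$, $\xi\in\mathbb R$, with $\rho_0=t^{-1/2}+d/t$. On this contour, $\operatorname{Re}\omega^2\le(1+\theta)\rho_0^2-\xi^2/2$ for small $\theta$. Hence

$$\begin{aligned}|\partial_y^i(\mathsf k_t-\mathsf n_t)|&\le C\|g\|_r\,e^{(1+\theta)\rho_0^2t/2-(1-\theta)\rho_0d}\int|\omega|^{i+1/r}e^{-\xi^2t/4}d\xi\\&\le C\|g\|_r\,t^{-(1+i+1/r)/2}e^{-(1-4\theta)d^2/(2t)}.\end{aligned}$$

Finally, $|S(z)-S(z')-(z-z')|\le\|g\|_r|z-z'|^{1-1/r}$. With $r=\infty$, this gives $d\ge(1-\theta)|z-z'|$. By the mean value theorem, it also bounds $\partial^i\mathsf n_t(Sz-Sz')-\partial^i\mathsf n_t(z-z')$ by the right-hand side of the lemma. Dividing $\theta$ by an absolute constant completes the proof. ∎
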